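\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathbf{a}}
\newcommand{\adap}{\mathsf{adap}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}

\title{Adaptivity Gaps for Stochastic Probing:\\ A Proof Without Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In stochastic probing, each element of a ground set is active
  independently with a known probability. We test elements one at a time,
  subject to a prefix-closed constraint, and collect the value of the best
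  subset of the active elements that we find. Gupta, Nagarajan and Singla
  proved that adapting to the test results gains only a constant factor for
  submodular objectives: at most $3$ in the monotone case, and at most $40$
  in general. Bradac, Singla and Zuzic simplified the monotone proof and
  obtained the optimal factor $2$. These proofs all induct on the decision
  tree, changing the objective as they descend.

  We give a direct proof. We assign one weight to each element, and the
  factor $2$ follows from a telescoping sum, one pointwise inequality, and
  linearity of expectation. With a sampling step added, the same proof
  covers non-monotone functions and lowers the bound from $40$ to $8/3$. A
  separate short argument gives the tight bound $O(\log W/\log\log W)$ for
  monotone XOS functions of width $W$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose we want a set of large value under a submodular function $f$, but
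only some of the elements are usable. Each element $e$ is \emph{active} with
probability $p_e$, independently of the rest, and we must \emph{probe} it to
learn whether it is. Only certain sequences of probes are allowed. When we
stop, we choose any set $T$ of the active elements that we have found, and
receive $f(T)$.

For instance, a technician may have one day to visit some dormant weather
stations, each of which may or may not still work. The value is the area
covered by the stations that she brings back into service. An
\emph{adaptive} technician revises her route after every visit: if one
station works, she can skip its neighbor. A \emph{non-adaptive} technician
fixes the route in the morning. The first plan is a decision tree, possibly
of exponential size, and the second is only a list. The ratio of the best
expected values of the two kinds of plan is the \emph{adaptivity gap}.

The main theorem of Gupta, Nagarajan and Singla~\cite{GNS17} bounds this gap
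by an absolute constant. It asks only that the constraint be
\emph{prefix-closed}, meaning that a prefix of an allowed sequence is
allowed. Since the theorem assumes so little about the decision tree, it is
natural to ask: \emph{can we prove it without taking the tree apart?} We
show that we can. The only property of the tree that we use is that it
decides to probe an element before seeing the status of that element.

\subsection{Our Results}
\label{sec:results}

\paragraph{Submodular Functions.}
Our main contribution is a simpler proof of the following theorem. It was
proved with the constant $3$ in~\cite[Theorem~1.1]{GNS17}. The constant $2$,
which is optimal, is due to Bradac, Singla and Zuzic~\cite{BSZ19}.

\begin{theorem}[Monotone Submodular]
  \label{thm:mono}
  If $f$ is non-negative, monotone and submodular, then the adaptivity gap
  is at most $2$ under every prefix-closed constraint.
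\end{theorem}

The proof takes a few lines, and it needs little change when monotonicity is
dropped. For that case \cite[Theorem~1.2]{GNS17} gives the bound $40$, and
we know of no later improvement.

\begin{theorem}[Non-Monotone Submodular]
  \label{thm:nonmono}
  If $f$ is non-negative and submodular, then the adaptivity gap is at most
  $8/3$ under every prefix-closed constraint.
\end{theorem}

As $8/3<3$, this statement alone implies both submodular theorems
of~\cite{GNS17}.

\paragraph{XOS Functions.}
A monotone XOS function of \emph{width} $W$ is a maximum of $W$ linear
functions with non-negative coefficients. For these, \cite{GNS17} places the
worst-case gap between $\Omega(\log W/\log\log W)$ and $O(\log W)$. We give
a short proof of an upper bound that matches their lower bound.

\begin{theorem}[XOS Functions]
  \label{thm:xos}
  If $f$ is a monotone XOS function of width $W\ge2$, then the adaptivity
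  gap is at most $2+\frac{4\ln W}{\ln(1+2\ln W)}$ under every prefix-closed
  constraint.
\end{theorem}

We do not revisit the lower bounds or the algorithms of~\cite{GNS17}.

\subsection{Our Techniques}
\label{sec:techniques}

We first recall how the earlier proofs go. They analyze the
\emph{random-path} strategy of~\cite{GNS16}, as we do. This strategy runs
the decision tree on a simulated active set $A$, and then probes the
resulting path $P$ against the real active set $R$. For monotone $f$, the
task is to compare $\E[f(A\cap P)]$ with $\E[f(R\cap P)]$.

The proof in~\cite{GNS17} compares the two strategies along the path on
which every probe fails, and inducts on the subtrees attached to that path.
The simplest proof we know of, from~\cite{BSZ19}, inducts one node at a
time, over all monotone submodular functions at once. It writes a recurrence
for each strategy. The two strategies may see different outcomes at the
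root, so the recurrences involve different contractions of $f$. Both must
therefore be altered. The adaptive strategy is handed the other's outcome,
and the non-adaptive strategy contracts the adaptive outcome without being
paid for it. Subadditivity bounds the extra reward at the root, and the
induction hypothesis then applies to the common contraction.

Our proof has no recurrences and no contracted instances, so there is
nothing to reconcile. We give each element of $P$ a weight $w(e)$, equal to
its marginal value over the elements of $R$ that precede it on the path.
The whole argument is then
\[
  f(R\cap P)=w(R), \qquad f(A\cap P)\le w(R)+w(A), \qquad
  \E[w(A)]=\E[w(R)].
\]
Unrolling the induction of~\cite{BSZ19} would produce marginals over the
union of both strategies' histories. Ours are over $R$ alone. This makes the
non-adaptive side an identity, and the adaptive solution is brought in just
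once, after the path is complete.

The difference matters most for non-monotone $f$. There the adaptive
strategy chooses its set only on reaching a leaf, so that set cannot be
contracted on the way down. To get around this, \cite{GNS17} introduces an
online version of the adaptive strategy and two recursively defined
surrogate values. We can simply insert the set chosen at the leaf into the
pointwise inequality.

For XOS functions we keep the split into large and small elements
from~\cite{GNS17}, but set the threshold by the non-adaptive optimum. One
exponential moment then replaces the tree truncations and Freedman's
inequality.

\subsection{Related Work}
\label{sec:related}

Adaptivity gaps were studied for stochastic knapsack by Dean, Goemans and
Vondr\'ak~\cite{DGV08}, and for monotone submodular functions over a matroid
by Asadpour and Nazerzadeh~\cite{AN16}. The probing model with general
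constraints was developed in~\cite{GN13,GNS16,GNS17}. The work closest to
ours is~\cite{BSZ19}. Its induction has been extended to dependent
items~\cite{Tang19} and to submodular norms~\cite{PRS23}, and a similar
induction appears in recent work on Pandora's box~\cite{DKLP26}.

The individual ingredients of our proofs are standard. Bounding one solution
by another plus a sum of marginals, and charging these marginals to a
telescoping sum, is the classical analysis of the greedy
algorithm~\cite{FNW78}. The independence of an element's status from the
decision to probe it underlies the linear programs of~\cite{DGV08,GN13}.
Fixing an element's weight before tossing its coin is also familiar from
sample-based secretary algorithms~\cite{KP09}. In probability theory the
random-path construction is called a decoupled tangent sequence, and a
factor-$2$ comparison for maxima is classical; see~\cite{dlPG99}. For
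non-monotone functions we run the greedy algorithm on a random sample and
apply a lemma of Buchbinder et al.~\cite{BFNS14}. This combination is used
by Feldman, Harshaw and Karbasi~\cite{FHK17}, and in another form
in~\cite{GNS17}. What we add is the choice of weights and, in
\S\ref{sec:nonmono}, the observation that only the elements of $A\sm R$ need
to be charged.

For XOS functions, Kesselheim, Molinaro and Singla~\cite{KMS24} rederived
the $O(\log W)$ bound using $p$-supermodular norms. Li, Liu and
Zhang~\cite{LLZ25} proved a bound of $O(\log^2 n)$ for $n$ elements and any
width, and a tight bound for $0/1$ coefficients. Rubinstein and
Singla~\cite{RS26} gave a lower bound of $\widetilde\Omega(\log^2 n)$.

\section{Preliminaries and Notation}
\label{sec:prelims}

Let $X$ be the finite ground set. A \emph{sample} is a random subset of $X$
that contains each $e$ independently with probability $p_e$. For weights
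$w:X\to\R$, we write $w(S):=\sum_{e\in S}w(e)$.

As in~\cite{GNS17}, objectives $f:2^X\to\R_{\ge0}$ satisfy
$f(\emptyset)=0$. Write $\fmax(S):=\max_{T\sse S}f(T)$, which equals $f(S)$
for monotone $f$, and write $f_S(e):=f(S\cup\{e\})-f(S)$. The function $f$
is \emph{submodular} if it has diminishing marginals: $f_T(e)\le f_S(e)$
whenever $S\sse T$ and $e\notin T$. In that case, adding the elements of
$T\sm S$ one at a time shows that for all $S,T\sse X$,
\begin{equation}
  \label{eq:submod}
  f(S\cup T)\;\le\; f(S)+\sum_{e\in T\sm S}f_S(e).
\end{equation}

\paragraph{Adaptive Strategies.}
An adaptive strategy is a binary decision tree $\T$. Each internal node
probes an element and branches on whether it is active. Each root-leaf path
is an allowed sequence of distinct elements. (A randomized strategy is a
mixture of such trees, so it does no better than the best one.)

Throughout, $A$ and $R$ are independent samples, and $P$ is the set of
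elements that $\T$ probes when the active set is $A$. For $e\in P$, let
$P_{<e}$ be the set of elements probed before $e$. Define
\[
  \adap:=\E[\fmax(A\cap P)] \qquad\text{and}\qquad
  \alg:=\E[\fmax(R\cap P)].
\]
The first quantity is the value of $\T$. Since $R$ is independent of $P$,
the second is an average of the values of root-leaf paths, each used as a
non-adaptive strategy. Some allowed sequence therefore has value at least
$\alg$.

\begin{fact}
  \label{fact:past}
  The set $A\sm\{e\}$ determines whether $e\in P$, and if so, it determines
  $P_{<e}$.
\end{fact}

Indeed, the runs of $\T$ on $A\cup\{e\}$ and on $A\sm\{e\}$ receive the same
answers until $e$ is probed.

\section{Monotone Non-Negative Submodular Functions}
\label{sec:mono}

Theorem~\ref{thm:mono} follows by applying the next statement to an optimal
tree.

\begin{theorem}
  \label{thm:mono-tree}
  For every tree $\T$ and every non-negative monotone submodular $f$, we
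  have $\adap\le2\,\alg$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:mono-tree}}

\begin{proof}
  Let $w(e):=f_{R\cap P_{<e}}(e)\ge0$ for $e\in P$, and let $w(e):=0$ for
  $e\notin P$. The weights of the elements of $R$ telescope along the path,
  so
  \[
    w(R)=f(R\cap P).
  \]
  By monotonicity and~\eqref{eq:submod}, and then by diminishing marginals,
  \[
    f(A\cap P)\;\le\; f(R\cap P)+\sum_{e\in(A\sm R)\cap P}f_{R\cap P}(e)
    \;\le\; w(R)+w(A).
  \]
  By Fact~\ref{fact:past}, $w(e)$ depends only on $A\sm\{e\}$ and
  $R\sm\{e\}$, so it is independent of the events $e\in A$ and $e\in R$.
  Hence
  \[
    \E[w(A)]\;=\;\sum_{e\in X}p_e\,\E[w(e)]\;=\;\E[w(R)]\;=\;\alg,
  \]
  and $\adap\le2\,\alg$.
\end{proof}

\subsection{Tightness and Multi-Value Probing}

Bradac et al.~\cite{BSZ19} give instances whose gap approaches $2$, so the
constant cannot be improved. They state their upper bound in a more general
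model, which our proof also covers. In that model each element independently
takes one of finitely many \emph{types}, different elements have disjoint
sets of types, and $f$ is a monotone submodular function of sets of types.

Let $A$ and $R$ be the sets of realized types in two independent draws. Let
$P$ consist of all types of the elements probed under $A$. For a type
$u\in P$, let $P_{<u}$ consist of all types of the elements probed before
the element of $u$. Let $p_u$ be the probability that $u$ is realized. The
three displays above now hold as written, with sums ranging over types. The
first holds because $R$ contains one type of each element, and the third
because $w(u)$ depends only on the realized types of the other elements.

\section{Non-Monotone Non-Negative Submodular Functions}
\label{sec:nonmono}

We next prove Theorem~\ref{thm:nonmono}, again for the random-path strategy.

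\begin{theorem}
  \label{thm:nonmono-tree}
  For every tree $\T$ and every non-negative submodular $f$, we have
  $\adap\le\frac83\,\alg$.
\end{theorem}

Monotonicity played two roles in \S\ref{sec:mono}. It made the weights
non-negative, which we now arrange by skipping elements of negative marginal
value. It also let us add elements to the adaptive solution at no loss. The
following standard lemma says that the loss is small if no element is added
too often. Its short proof is recalled in Appendix~\ref{sec:sampling}.

\begin{lemma}[{\cite[Lemma~2.2]{BFNS14}}]
  \label{lem:sampling}
  Let $h:2^X\to\R_{\ge0}$ be submodular, with $h(\emptyset)$ not necessarily
  zero. If a random set $S$ has $\Pr[e\in S]\le q$ for every $e$, then
  $\E[h(S)]\ge(1-q)\,h(\emptyset)$. No independence is required.
\end{lemma}

The non-adaptive strategy can take the elements of $A\cap R\cap P$ for
itself, so only those of $A\sm R$ need to be charged. An element lies in
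$A\sm R$ with probability $p_e(1-p_e)\le\frac14$, and this lets us use the
lemma with $q=\frac14$.

\begin{proof}[Proof of Theorem~\ref{thm:nonmono-tree}]
  Let $R'$ be a third independent sample, and put $Q:=R\sm R'$. Build a set
  $G$ greedily, starting from $\emptyset$ and scanning $P$ in order. On
  reaching $e$ with current set $G_{<e}$, let
  \[
    w(e):=\max\{f_{G_{<e}}(e),\,0\},
  \]
  and add $e$ if $e\in Q$ and $w(e)>0$. Let $w(e):=0$ for $e\notin P$. The
  final set satisfies $G\sse Q\cap P\sse R\cap P$, and $w(Q)=f(G)$ by
  telescoping. By Fact~\ref{fact:past}, $w(e)$ depends only on $A\sm\{e\}$
  and $Q\sm\{e\}$, so it is independent of the events $e\in A\sm R$ and
  $e\in Q$. Hence
  \begin{equation}
    \label{eq:swap}
    \E[w(A\sm R)]\;=\;\sum_{e\in X}p_e(1-p_e)\,\E[w(e)]
    \;=\;\E[w(Q)]\;=\;\E[f(G)]\;\le\;\alg.
  \end{equation}

  Let $O\sse A\cap P$ attain $\fmax(A\cap P)$, with ties broken by a fixed
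  rule, and let $H:=G\cup(O\cap R)$. Then $H\sse R\cap P$, and we have
  $H\cup O=G\cup O$ and $O\sm H=O\sm R$. Every $e\in O\sm R$ has
  $f_H(e)\le w(e)$, because $G_{<e}\sse H$ and $e\notin H$.
  So~\eqref{eq:submod} gives
  \begin{equation}
    \label{eq:pointwise}
    f(O\cup G)\;\le\; f(H)+w(O\sm R)\;\le\;\fmax(R\cap P)+w(A\sm R).
  \end{equation}

  Now condition on $A$, which fixes $O$. Since $G\sse Q$ and $Q$ is
  independent of $A$, each element lies in $G$ with conditional probability
  at most $\frac14$. Apply Lemma~\ref{lem:sampling} to $h(S):=f(O\cup S)$
  and average over $A$. Together with~\eqref{eq:pointwise}
  and~\eqref{eq:swap}, this gives
  \[
    \tfrac34\,\adap\;\le\;\E[f(O\cup G)]\;\le\;2\,\alg. \qedhere
  \]
\end{proof}

\section{Monotone XOS Functions}
\label{sec:xos}

This section is independent of the previous two. Let
$f(S)=\max_{i\le W}\C_i(S)$, where $\C_i:X\to\R_{\ge0}$, and abbreviate
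$f(\{e\})$ to $f(e)$.

\begin{proof}[Proof of Theorem~\ref{thm:xos}]
  Fix a tree $\T$. Let $N$ be the largest non-adaptive value
  $\E[f(R\cap S)]$ over its root-leaf paths $S$. If $N=0$, then $p_ef(e)=0$
  for every element in the tree, and $\adap=0$. Otherwise scale $f$ so that
  $N=\frac12$. Let $L:=\{e: f(e)>1\}$ be the set of \emph{large} elements,
  and let $Z_i:=\C_i((A\cap P)\sm L)$. Then
  \begin{equation}
    \label{eq:split}
    f(A\cap P)\;\le\;\sum_{e\in A\cap P\cap L}f(e)\;+\;\max_{i\le W}Z_i.
  \end{equation}

  \emph{Large elements.} Fix a root-leaf path $S$. By Markov's inequality,
  $R\cap S\cap L$ is empty with probability at least $\frac12$. So for each
  $e\in S\cap L$, it equals $\{e\}$ with probability at least $p_e/2$. These
  events are disjoint, and hence
  $\sum_{e\in S\cap L}p_ef(e)\le2\,\E[f(R\cap S)]\le1$. By
  Fact~\ref{fact:past}, the sum in~\eqref{eq:split} has expectation
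  $\E\big[\sum_{e\in P\cap L}p_ef(e)\big]\le1$.

  \emph{Small elements.} Let $t:=1+2\ln W$. Fix $i$, and let $b(e):=\C_i(e)$
  for $e\notin L$ and $b(e):=0$ for $e\in L$. Since $b(e)\in[0,1]$,
  convexity gives
  \[
    \E\big[t^{\,b(e)\mathbf{1}[e\in A]}\big]\;\le\;1+(t-1)\,p_eb(e)
    \;\le\;\exp\big((t-1)\,p_eb(e)\big).
  \]
  So as $\T$ runs, the product of
  $t^{\,b(e)\mathbf{1}[e\in A]}\exp(-(t-1)p_eb(e))$ over the elements probed
  so far is a supermartingale. It starts at $1$ and stops within $|X|$
  steps. Every path $S$ has
  $\sum_{e\in S}p_eb(e)\le\E[\C_i(R\cap S)]\le\frac12$, and therefore
  $\E[t^{Z_i}]\le\exp((t-1)/2)=W$. By Jensen's inequality,
  \[
    t^{\,\E[\max_iZ_i]}\;\le\;\sum_{i\le W}\E[t^{Z_i}]\;\le\;W^2.
  \]

  Taking expectations in~\eqref{eq:split} gives $\adap\le1+2\ln W/\ln t$.
  Dividing by $N=\frac12$ proves the theorem.
\end{proof}

\section{Conclusions}
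\label{sec:conclusions}

The constant adaptivity gap for submodular functions comes from one
observation. An element's marginal value over the non-adaptive history is
fixed before either strategy sees that element, so the two strategies
collect it equally often. This gives the optimal factor $2$ for monotone
functions, and $8/3$ in general.

The worst-case gap for non-monotone functions is now known to lie between
$2$ and $8/3$, and its exact value remains open. The proof in
\S\ref{sec:nonmono} gives the bound $2/(1-q)$ with $q=\max_ep_e(1-p_e)$. An
instance whose gap is noticeably above $2$ would therefore need some
probabilities bounded away from both $0$ and $1$.

\appendix

\section{Proof of the Sampling Lemma}
\label{sec:sampling}

We recall the argument of~\cite{BFNS14} for Lemma~\ref{lem:sampling}. Name
the elements $1,\dots,n$ so that the probabilities $x_i:=\Pr[i\in S]$ are
non-increasing. Put $x_0:=1$ and $x_{n+1}:=0$, and write
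$[i]:=\{1,\dots,i\}$, with $[0]=\emptyset$. Adding the elements of $S$ in
increasing order and using diminishing marginals gives
\[
  h(S)\;\ge\;h(\emptyset)+\sum_{i\in S}\big(h([i])-h([i-1])\big).
\]
Taking expectations and regrouping,
\[
  \E[h(S)]\;\ge\;\sum_{i=0}^{n}(x_i-x_{i+1})\,h([i]).
\]
Every term on the right is non-negative, and the first is
$(1-x_1)\,h(\emptyset)\ge(1-q)\,h(\emptyset)$. \qed

\end{document}
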